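\documentclass[11pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=3cm]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\renewcommand{\P}{\mathbb P}
\newcommand{\E}{\mathbb E}
\newcommand{\F}{\mathcal F}
\newcommand{\G}{\mathbb G}
\newcommand{\A}{\mathcal A}
\newcommand{\eps}{\epsilon}
\newcommand{\pn}{\stackrel{\P}{\longrightarrow}}

\begin{document}

\title{Central limit theorems for quadratic variation of locally stable semimartingales observed at exit times from a grid}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We prove a functional stable limit theorem for the realized variance of an It\^o semimartingale observed at exit times from a fine grid, where sampling is continued beyond accumulation points. The process must have a strictly stable tangent process at almost every time. Its law may be random and time dependent, and where its index lies in $(1,2)$ we add a regular variation condition on the characteristics. The grid may be irregular if its rescaled gaps are bounded and obey a law of large numbers along the path. The result covers all It\^o semimartingales with almost everywhere positive volatility, and also locally stable pure jump processes, for which an asymptotic bias can appear. For subordinators with finite mean and an absolutely continuous starting point, observed on regular grids, a tangent process is necessary for a non-zero limit.
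\end{abstract}

\section{Introduction}

The basic estimator of the quadratic variation $[X,X]_t$ of a semimartingale observed at times $0=\tau^n_0<\tau^n_1<\cdots$ is the realized variance
\begin{equation}\label{rv}
RV^n_t=\sum_{j:\,\tau^n_{j+1}\le t}\big(X_{\tau^n_{j+1}}-X_{\tau^n_j}\big)^2 .
\end{equation}
Its error is well understood for $\tau^n_j=j/n$. For an It\^o semimartingale with continuous volatility $\sigma$ and locally bounded coefficients, Jacod (2008) shows that $\sqrt n\,(RV^n_t-[X,X]_t)$ converges stably to
\[
\sqrt2\int_0^t\sigma_s^2\,dW'_s+2\sum_{S_p\le t}\Delta X_{S_p}\sigma_{S_p}R_p ;
\]
see also Jacod and Protter (1998). Here the $S_p$ are the jump times, and the Brownian motion $W'$ and the standard normal variables $R_p$ are independent of each other and of $X$. Both terms vanish if $\sigma=0$. Irregular times that are exogenous, or fixed one step in advance, are treated by Hayashi et al.\ (2011), Bibinger and Vetter (2015) and, for other functionals, Guo (2026).

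Less is known when the movements of $X$ trigger the observations. Fukasawa (2010) and Li et al.\ (2014) give general criteria for continuous processes, and Fukasawa and Rosenbaum (2012) treat continuous processes at hitting times of an irregular grid. The work closest to ours is Vetter and Zwingmann (2017). They allow for jumps, but assume finite activity, deterministic characteristics, positive volatility and a regular grid. They conjecture an extension to random characteristics and irregular grids, and they leave infinite activity open.

Without a Brownian part, the closest results are those of Rosenbaum and Tankov (2011, 2014), who also approximate the process locally by a stable one. They estimate time changes and jump indices, and they find the asymptotic mean squared error of discretized stochastic integrals. Their barriers are placed around the last observation, so that the limiting scheme renews itself at each step. A fixed grid does not have this property.

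Our aim is a limit theorem for grid sampling that does not rely on a Brownian part. We assume that $X$ looks like some strictly stable process near almost every time, with an additional condition on the characteristics where the index is in $(1,2)$. The gaps of the grid are $O(\eps_n)$ and satisfy a law of large numbers along the path. Then $\eps_n^{-1}(RV^n-[X,X])$ converges stably as a process. This has three consequences.
\begin{itemize}
\item If $\sigma>0$ almost everywhere, no further assumption on the It\^o semimartingale is needed. This settles the case of infinite activity, and it proves the conjecture of Vetter and Zwingmann for grids whose rescaled gaps are bounded and have a limiting distribution.
\item Locally stable pure jump processes are covered at the same rate, as are processes that switch between Brownian, drift and jump dominated periods. A bias can appear, and we compute it for regular grids and indices up to one.
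\item Some assumption on $X$ is unavoidable. For subordinators with finite mean and an absolutely continuous starting point, on regular grids, we characterize when there is a non-zero limit. For some of them there is no limit at all.
\end{itemize}

Section 2 recalls the result of Vetter and Zwingmann and outlines our method. Section 3 states the results and discusses them. The proofs are in Section 4.

\section{The known case: Positive volatility and finitely many jumps}

Let $X$ be an It\^o semimartingale with deterministic characteristics, continuous drift, continuous volatility $\sigma>0$ and finitely many jumps, observed at exit times from $c\eps_n\mathbb Z$. Theorem 3.1 of Vetter and Zwingmann (2017) states that, for each fixed $t$,
\begin{equation}\label{vz}
Z^n_t:=\eps_n^{-1}\big(RV^n_t-[X,X]_t\big)\longrightarrow \sqrt{\tfrac23}\,c\int_0^t\sigma_s\,dW'_s+2c\sum_{S_p\le t}\Delta X_{S_p}\Theta_p
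\end{equation}
stably in law. The $\Theta_p$ are i.i.d. Their density is given there as an integral of a series. It is the Green function of Brownian motion started at $0$ and killed at $\pm1$, and hence equals $(1-|y|)_+$. The proof isolates the jumps and applies renewal theory between them.

We use a different starting point. Let $\xi^n_t$ be the last value observed up to time $t$, and put $Y^n_t=\eps_n^{-1}(X_t-\xi^n_t)$. It\^o's formula gives
\begin{equation}\label{ito}
Z^n_t=2\int_0^tY^n_{s-}\,dX_s-\eps_n(Y^n_t)^2 .
\end{equation}
Since $Y^n$ is bounded, small jumps of the integrator do no harm. It turns out to be enough to find the limit of $\int_0^tf(Y^n_s)\,ds$ for continuous $f$. For continuous integrators, this kind of reduction goes back to Rootz\'en (1980).

Small jumps do govern the integrand when $\sigma=0$. We determine $Y^n_s$ by following the path backwards from $s$ to the last observation. The difficulty is that the scheme treats a value on the grid differently from a value close to it, and weak convergence to a stable process cannot distinguish the two. We resolve this with a supermartingale estimate. The local time scale may also vary irregularly, which we handle by a covering argument.

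\section{The general case: Exit times of a locally stable semimartingale}

Let $(\Omega,\F,(\F_t),\P)$ satisfy the usual conditions. Let $X$ be a real It\^o semimartingale with characteristics $b_t\,dt$, $\sigma_t^2\,dt$ and $dt\,F_t(dy)$ relative to the truncation function $\kappa(y)=\max(-1,\min(y,1))$. Here $b$, $\sigma\ge0$ and $F$ are predictable. We write
\[
\bar F^\pm_t(x)=F_t(\{y:\pm y>x\}),\qquad \bar F_t=\bar F^+_t+\bar F^-_t .
\]
For statements about $(\omega,t)$, ``a.e.'' refers to $\P\otimes dt$.

Let $\eps_n\to0$. The grid $\G_n\subset\mathbb R$ is deterministic, locally finite and unbounded in both directions. The intervals between consecutive points are called cells, and they have length at most $K\eps_n$. We observe $X$ at $\tau^n_0=0$ and at
\[
\tau^n_{j+1}=\inf\{t>\tau^n_j:X_t\notin A^n(X_{\tau^n_j})\},
\]
where
\[
A^n(y)=\big[\max\{g\in\G_n:g<y\},\ \min\{g\in\G_n:g>y\}\big].
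\]
For $\G_n=c\eps_n\mathbb Z$ this is the scheme of Vetter and Zwingmann.

With infinitely many jumps these times may accumulate. We then observe at the accumulation point and go on. Formally, $j$ runs through the countable ordinals, also in \eqref{rv}, and $\tau^n_j=\sup_{i<j}\tau^n_i$ for limit ordinals. The numbers $\E[e^{-\tau^n_j}]$ decrease strictly as long as they are positive, so $\tau^n_j=\infty$ a.s.\ for some countable $j$. Nothing is added to the scheme if $X$ has finitely many jumps on bounded intervals.

A L\'evy process $L$ is strictly stable of index $\alpha\in(0,2]$ if $(L_{\lambda^\alpha v})_{v\ge0}$ has the law of $\lambda L$ for all $\lambda>0$. We exclude $L=0$, but include Brownian motion ($\alpha=2$) and linear drift ($\alpha=1$). Our main assumption is the existence of a tangent process.

\medskip\noindent\textbf{Condition (T).} There are predictable processes $h^n>0$ and a predictable kernel $Q_t$, whose values are laws of strictly stable processes, with the following property. For Lebesgue almost every $t$ we have $h^n_t\pn0$, and the processes
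\[
X^{n,t}_v=\eps_n^{-1}\big(X_{t+vh^n_t}-X_t\big),\qquad v\ge0,
\]
satisfy $\E[\Psi(X^{n,t})\mid\F_t]\pn Q_t(\Psi)$ for all bounded continuous $\Psi$ on the Skorokhod space.

\medskip
Let $\alpha_t$ be the index of $Q_t$. The next condition is void unless $1<\alpha_t<2$.

\medskip\noindent\textbf{Condition (S).} For a.e.\ $(\omega,t)$ with $1<\alpha_t<2$, the process $\sigma$ vanishes on a right neighbourhood of $t$, and there are $p^\pm=p^\pm(\omega,t)\ge0$ such that for all $z>0$
\[
\frac{\bar F^\pm_s(xz)}{\bar F_s(x)}\to p^\pm z^{-\alpha_t},\qquad \frac{1+|b_s|}{x\bar F_s(x)}\to0\qquad\text{as }(s,x)\to(t+,0+).
\]

For $x\in\mathbb R$ let $g_{-1}<g_0\le x<g_1<g_2$ be consecutive points of $\G_n$, and set
\[
D_n(x)=\eps_n^{-1}(g_0-g_{-1},\,g_1-g_0,\,g_2-g_1)\in[0,K]^3 .
\]

\noindent\textbf{Condition (G).} There is a predictable probability kernel $\pi_t$ on $[0,K]^3$ such that
\[
\int_0^t\varphi(D_n(X_s))\,ds\pn\int_0^t\pi_s(\varphi)\,ds
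\]
for all $t$ and all continuous $\varphi$.

\medskip
Regular grids satisfy (G) trivially. Sufficient conditions for all three assumptions follow the theorem.

To describe the limit, take levels $g=(g_{-1},g_0,g_1,g_2)$ with $g_{-1}\le g_0<g_1\le g_2$. Let $B$ be a c\`adl\`ag path that starts in $(g_0,g_1)$ and eventually leaves $[g_{-1},g_2]$. It represents the past of $X$, read backwards. Let $T$ be its first exit time from $[g_0,g_1]$. For $i=0,1$ let $T_i$ be its first exit time from $[g_{i-1},g_{i+1}]$, and let $E_i$ be the event that $g_i$ lies in the closure of $\{B_u:u<T_i\}$. Put
\[
\chi(g,B)=\begin{cases}g_0&\text{on }E_0,\\ g_1&\text{on }E_1\setminus E_0,\\ B_{T-}&\text{otherwise.}\end{cases}
\]
For $d=(d_-,d_0,d_+)\in[0,K]^3$, a strictly stable process $L$ and an independent uniform variable $U$ on $(0,1)$, define
\begin{equation}\label{eta}
\eta(d,L)=d_0U-\chi\big((-d_-,\,0,\,d_0,\,d_0+d_+),\ d_0U-L\big),
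\end{equation}
with $\eta(d,L)=0$ if $d_0=0$. Let $\mu_t$ be the law of $\eta(D,L)$ when $D\sim\pi_t$, $L\sim Q_t$ and $U$ are independent. Denote its mean by $m_t$ and its standard deviation by $\varsigma_t$.

Finally, let $(S_p)$ be stopping times with disjoint graphs that exhaust the jumps of $X$. On an extension of the probability space take a Brownian motion $W'$ independent of $\F$, and variables $\eta_p$ which, given $\F$ and $W'$, are independent with laws $\mu_{S_p}$.

\begin{theorem}\label{main}
Under (T), (S) and (G), the processes $Z^n=\eps_n^{-1}(RV^n-[X,X])$ converge $\F$-stably in law, for the Skorokhod topology, to
\[
Z_t=2\int_0^tm_s\,dX_s+2\int_0^t\varsigma_s\sigma_s\,dW'_s+2\sum_{S_p\le t}\Delta X_{S_p}\big(\eta_p-m_{S_p}\big).
\]
\end{theorem}

Given $\F$, the series has independent centred terms with summable variances. By Doob's inequality it converges locally uniformly in probability.

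For the next result, let $b_s(x)=b_s-\int_x^1(\bar F^+_s-\bar F^-_s)(y)\,dy$ be the drift for truncation at level $x\le1$.

\begin{proposition}\label{suffT}
Conditions (T) and (S) hold for every sequence $\eps_n\to0$ if $\Omega\times\mathbb R_+$ splits into three predictable sets on which, respectively, the following hold a.e.
\begin{itemize}
\item[(a)] $\sigma_t>0$.
\item[(b)] On a right neighbourhood of $t$, $\sigma$ vanishes and $s\mapsto\int|\kappa|\,dF_s$ is integrable. Moreover $b'_t:=b_t-\int\kappa\,dF_t\ne0$.
\item[(c)] On a right neighbourhood of $t$, $\sigma$ vanishes. Moreover, as $(s,x)\to(t+,0+)$,
\[
(\alpha_s-\alpha_t)\log(s-t)\to0,\qquad x^{\alpha_s}\bar F^\pm_s(x)\to a^\pm_t,\qquad x^{\alpha_s-1}b_s(x)\to\beta_t,
\]
for predictable processes $\alpha\in(0,2)$, $a^\pm\ge0$ and $\beta$ with $a^+_t+a^-_t>0$.
\end{itemize}
The tangent process is a Brownian motion in case (a), a drift in case (b), and has index $\alpha_t$ in case (c).

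The two conditions also hold if $X-X_0$ is an $(\F_t)$-L\'evy process and, for some function $h(\eps)\to0$, the variables $\eps^{-1}(X_{h(\eps)}-X_0)$ converge to a non-zero strictly stable law as $\eps\to0$.
\end{proposition}

\begin{proposition}\label{suffG}
Suppose that there is a probability kernel $\pi(x,\cdot)$ with
\begin{equation}\label{young}
\int_{x_1}^{x_2}\varphi(D_n(x))\,dx\to\int_{x_1}^{x_2}\pi(x,\varphi)\,dx
\end{equation}
for all $x_1<x_2$ and all continuous $\varphi$. Suppose also that either $\sigma>0$ a.e., or for all $s<u$ the law of $X_u$ given $\F_s$ is a.s.\ absolutely continuous. Then (G) holds with $\pi_t=\pi(X_{t-},\cdot)$.
\end{proposition}

\begin{corollary}\label{explicit}
(i) Let $X$ be any It\^o semimartingale with $\sigma>0$ a.e. Assume \eqref{young} only for the middle coordinate of $D_n$, with limit kernel $\pi^0$, and put $c(x)^2=\int y^2\,\pi^0(x,dy)$. Then $Z^n$ converges stably, as a process, to
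\[
\sqrt{\tfrac23}\int_0^tc(X_s)\sigma_s\,dW'_s+2\sum_{S_p\le t}\Delta X_{S_p}\,\delta_p\Theta_p .
\]
Given $\F$, the process $W'$ and all $\delta_p$, $\Theta_p$ are independent, $\delta_p$ has law $\pi^0(X_{S_p-},\cdot)$, and $\Theta_p$ has density $(1-|y|)_+$.

(ii) Let $\G_n=c\eps_n\mathbb Z$, assume (T) and (S), and put $\rho_t=Q_t(L_1>0)$. Wherever $\alpha_t\le1$,
\[
m_t=c\,\alpha_t\big(\rho_t-\tfrac12\big).
\]
In particular, if $\alpha\le1$ and $\rho$ are constant, the mean of $Z_t$ given $\F$ is $c\,\alpha(2\rho-1)(X_t-X_0)$.
\end{corollary}

Our last result is a partial converse. We write $Z^\eps$ for the normalized error on the grid $\eps\mathbb Z$.

\begin{theorem}\label{converse}
Let $X=X_0+J$ with its usual natural filtration. Here $J$ is a subordinator with Laplace exponent $\Phi$ and $0<\E[J_1]<\infty$, and $X_0$ is independent of $J$ and has a density. As $\eps\to0$, $Z^\eps_1$ converges in law to a limit that is not a.s.\ zero if and only if $\Phi$ is regularly varying at infinity with an index in $(0,1]$. In that case (T) holds along every sequence $\eps_n\to0$. If $\Phi$ is not regularly varying at infinity, then $Z^\eps_1$ does not converge in law.
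\end{theorem}

\begin{remark}
\begin{itemize}
\item[(i)] On a regular grid, Corollary \ref{explicit}(i) is a functional version of \eqref{vz}. The coefficients may be random and merely predictable, and the jumps may have infinite variation. For continuous diffusions, the triangular limit of $Y^n_t$ was found by Brod\'en and Wiktorsson (2010).

\item[(ii)] Let $\G_n=\{\eps_np_i:i\in\mathbb Z\}$ with bounded gaps $p_{i+1}-p_i$. Suppose that their empirical distributions converge, as $i\to\pm\infty$, to laws $\nu_\pm$ with positive means. Summing over cells shows that Corollary \ref{explicit}(i) applies, with $\pi^0(x,\cdot)$ the size-biased version of $\nu_\pm$ for $\pm x>0$. For these grids we obtain the mixture conjectured in Remark 3.2(iii) of Vetter and Zwingmann (2017). The two halves of the triangle correspond to a last observation below and above $X_{S_p-}$.

\item[(iii)] The last requirement in (c) follows from the others if $\alpha_t>1$ and $b$ is locally bounded, or if $\alpha_t<1$ and $b'=0$. Thus (c) includes tempered stable models of these two types with a positive c\`adl\`ag stochastic scale. It also allows a random index with H\"older continuous paths.

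\item[(iv)] The continuation of the scheme is needed. A stable process with index in $(1,2)$ and jumps of both signs hits points but leaves intervals only by jumps. Its exit times therefore accumulate, and without continuation the sampling would stop.

\item[(v)] By \eqref{ito}, the variables $Z^n_t$ are tight for every It\^o semimartingale. They need not converge. The L\'evy measure $\sum_{k\ge1}2^k\delta_{4^{-k}}$, without drift, gives $\Phi(4q)/\Phi(q)\to2$. Its tail is not regularly varying, so by the Tauberian and monotone density theorems neither is $\Phi$, and Theorem \ref{converse} applies. We do not claim that (T) is necessary beyond that theorem, nor that (S) is optimal.
\end{itemize}
\end{remark}

\section{Appendix: Proofs}

We use two classical facts about a strictly stable process $L$ that is not a drift. The variable $L_v$ has a density for $v>0$. If $\alpha\le1$, then a.s.\ $L$ does not hit a given point at a positive time. See Sato (1999), in particular Section 43.

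\subsection{The observation scheme}

The set of observation times is closed, so $\xi^n_t$ is well defined. The scheme has two elementary properties.
\begin{itemize}
\item[(P1)] From the last observation time up to $t$, and on a right neighbourhood of $t$, the process $X$ stays in $A^n(\xi^n_t)$. In particular $X_t$ and $\xi^n_t$ lie in a common closed cell, and $|Y^n|\le K$.
\item[(P2)] If $\tau>0$ is an observation time, the closed interval with endpoints $X_{\tau-}$ and $X_\tau$ contains a grid point.
\end{itemize}
For an exit time, the point in (P2) is an endpoint of the interval that is left. At an accumulation point $\tau$, passing to the limit gives $X_{\tau-}\in\G_n$ and $Y^n_{\tau-}=0$.

For each $j$, It\^o's formula gives
\[
\big(X_{\tau^n_{j+1}\wedge t}-X_{\tau^n_j\wedge t}\big)^2=\int_0^t1_{(\tau^n_j,\tau^n_{j+1}]}(s)\,\big(2\eps_nY^n_{s-}\,dX_s+d[X,X]_s\big).
\]
These countably many intervals cover $(0,\infty)$ except for the accumulation points. By quasi-left-continuity, $X$ a.s.\ does not jump at any of them. Summing over $j$, with dominated convergence for stochastic integrals, proves \eqref{ito}.

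\subsection{Hitting a grid point}

Fix a time $t$ at which the statement in (S) holds a.s.\ on $\Omega_t=\{1<\alpha_t<2\}$. We show that a path which comes very close to a grid point is likely to be observed exactly there.

\begin{lemma}\label{hit}
There are a stopping time $\zeta$ with $\zeta>t$ on $\Omega_t$, and positive finite $\F_t$-measurable variables $C,\gamma,x_0$, with the following property. Let $g\in\G_n$, let $t\le s_1<s_2$ be $\F_t$-measurable, and let $0<\delta'<\delta$. Then, on $\Omega_t\cap\{\delta<x_0\}$,
\begin{multline*}
\P\Big(\inf_{[s_1,s_2]}|X-g|<\delta',\ |X_{s_2}-g|\ge\delta,\ \xi^n_s\ne g\text{ for all }s\in[s_1,s_2]\ \Big|\ \F_t\Big)\\
\le C(\delta'/\delta)^\gamma+\P(\zeta\le s_2\mid\F_t).
\end{multline*}
\end{lemma}

\begin{proof}
We work on $\Omega_t$ and write $\alpha=\alpha_t$ and $\gamma=(\alpha-1)/2$. The numbers $p^\pm$ are $\F_t$-measurable by right-continuity of the filtration, and $p^++p^-=1$.

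\emph{Step 1: A superharmonic function.} The strictly stable process with L\'evy tails $p^\pm z^{-\alpha}$ has the generator
\[
\A V(x)=\sum_\pm\pm p^\pm\int_0^\infty\big(V'(x\pm z)-V'(x)\big)z^{-\alpha}\,dz .
\]
The function $u(x)=p^-x_+^{\alpha-1}+p^+x_-^{\alpha-1}$, known from the Tanaka formula of Tsukada (2019), satisfies $\A u(\pm1)=0$. This follows from the elementary integrals
\begin{gather*}
\int_0^\infty\big(1-(1+z)^{\alpha-2}\big)z^{-\alpha}dz=\int_1^\infty(z-1)^{\alpha-2}z^{-\alpha}dz=\frac1{\alpha-1},\\
\int_0^\infty\big((1-z)^{\alpha-2}1_{\{z<1\}}-1\big)z^{-\alpha}dz=0 .
\end{gather*}
Let $x=\pm1$. If $u(x)>0$, strict concavity of the square root gives $\A\sqrt u\,(x)<0$. If $u(x)=0$, all jumps from $x$ lead away from the origin. Then $\A\sqrt u\,(x)=0$, and $\A|\cdot|^\gamma(x)<0$ by concavity. Hence, for a sufficiently small $\F_t$-measurable $\lambda>0$, the function $V_0=\sqrt u+\lambda|\cdot|^\gamma$ satisfies $\A V_0(\pm1)<0$. It is positive off zero and positively homogeneous of degree $\gamma$.

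\emph{Step 2: Passing to $X$.} Put $V=V_0\circ\kappa$, and for $0<|x|<1$ let
\begin{align*}
\A_sV(x)&=b_sV'(x)+\int\big(V(x+y)-V(x)-V'(x)\kappa(y)\big)F_s(dy)\\
&=b_sV'(x)+\sum_\pm\pm\int_0^\infty\big(V'(x\pm y)-V'(x)1_{\{y<1\}}\big)\bar F^\pm_s(y)\,dy .
\end{align*}
We claim that
\begin{equation}\label{generator}
\frac{\A_sV(x)}{|x|^\gamma\bar F_s(|x|)}\to\A V_0(\pm1)\qquad\text{as }(s,x)\to(t+,0\pm).
\end{equation}
Choose $1<\alpha'<\alpha<\alpha''<2$. By (S) there is $x_1<1/2$ such that $2^{-\alpha''}\le\bar F_s(2x)/\bar F_s(x)\le2^{-\alpha'}$ for $t<s<t+x_1$ and $0<x\le x_1$. Iteration and monotonicity give, for these $s$,
\begin{equation}\label{potter}
\bar F_s(xz)/\bar F_s(x)\le4\max(z^{-\alpha'},z^{-\alpha''}),\qquad x,\,xz\in(0,x_1].
\end{equation}
The contribution of $b_s$ to \eqref{generator} tends to zero by (S). The integrals over $y>x_1$ are $O(|x|^{\gamma-1}\bar F_s(x_1))$, so by \eqref{potter} they contribute $O(|x|^{\alpha'-1})$. In the integrals over $y\le x_1$ we substitute $y=|x|z$. Dominated convergence applies by \eqref{potter}, because the difference of derivatives is $O(z)$ at zero, integrable near $z=1$ and bounded at infinity. This proves \eqref{generator}.

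By (S), $|x|^\gamma\bar F_s(|x|)\to\infty$. The stopping times
\[
\zeta_\ell=\inf\{s>t:\ \sigma_s>0\text{ or }\A_sV(x)>-1\text{ for some }0<|x|<1/\ell\}
\]
therefore exceed $t$ for large $\ell$. (By continuity, rational $x$ suffice in this definition.) The smallest such $\ell\ge2$ is $\F_t$-measurable. With it we set $\zeta=\zeta_\ell$ and $x_0=1/\ell$.

For a finite stopping time $S\ge t$, a level $y$ and $\delta<x_0$, let
\[
H(S,y)=\inf\{s\ge S:\ X_s=y,\text{ or }|X_s-y|\ge\delta,\text{ or }s\ge\zeta\}.
\]
Let $H_k$ be defined in the same way, with $|X_s-y|\le1/k$ in place of $X_s=y$. By It\^o's formula, $V(X_s-y)+(s-S)$, stopped at $H_k$, is a non-negative local supermartingale for $s\ge S$. Smoothness of $V$ near $\{1/k\le|x|\le\delta\}$ is enough here, since other values are reached only by the final jump. Quasi-left-continuity gives $H_k\uparrow H(S,y)$ and $X_{H_k}\to X_{H(S,y)}$. By Fatou's lemma, $H(S,y)$ is finite and
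\begin{equation}\label{supermart}
\E\big[V(X_{H(S,y)}-y)+H(S,y)-S\mid\F_S\big]\le V(X_S-y).
\end{equation}

\emph{Step 3: Conclusion.} We first show that
\begin{equation}\label{observed}
\xi^n_S=g\quad\text{a.s.\ on }\{X_S=g,\ S<\zeta\}.
\end{equation}
Apply \eqref{supermart} with $y=g\pm1/k$ and let $k\to\infty$. On this event $H(S,y)\to S$ in probability, and $X_{H(S,y)}=y$ with conditional probability tending to one. So $X$ takes values on both sides of $g$ in every right neighbourhood of $S$. By (P1), $g$ is an interior point of $A^n(\xi^n_S)$. This forces $\xi^n_S=g$.

Now let $S=s_2\wedge\inf\{s\ge s_1:|X_s-g|\le\delta'\}$ and $H=H(S,g)$. On the event of the lemma, intersected with $\{s_2<\zeta\}$, we have $|X_S-g|\le\delta'$ and $H\le s_2$. By \eqref{observed} applied to $H$, we also have $X_H\neq g$. Thus $|X_H-g|\ge\delta$. Markov's inequality and \eqref{supermart} give the claim with $C=\max V_0(\pm1)/\min V_0(\pm1)$.
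\end{proof}

\subsection{A law of large numbers for $Y^n$}

Fix a continuous $f:[-K,K]\to[-1,1]$. For $L\sim Q$ put $\bar f(Q,d)=\E[f(\eta(d,L))]$.

The function $\bar f(Q,\cdot)$ is continuous. At $d_0=0$ this follows from $|\eta(d,L)|\le d_0$. For $d_0>0$, self-similarity shows that $\eta(d,L)$ has the law of $d_0\eta(d/d_0,L)$, so we may fix $d_0=1$. Then $d_-$ enters only through $E_0$. Almost surely no jump of $B=U-L$ starts or ends at $0$. Hence $E_0$ says that $B$ hits $0$ at a finite first time $H$ and that $B([0,H])\subset[-d_-,1]$. Its indicator can be discontinuous at $d_-$ only if $\inf_{[0,H]}B=-d_-<0$. In that case the running infimum of $B$ equals $-d_-$ at a rational time, which has probability zero since $U$ has a density. The argument for $d_+$ is the same.

The next lemma is the central step.

\begin{lemma}\label{block}
Assume (T) and (S). For fixed $t$ put
\[
\phi^n_v=f\big(Y^n_{t+vh^n_t}\big)-\bar f\big(Q_t,D_n(X_{t+vh^n_t})\big).
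\]
Then, for almost every $t$,
\[
\lim_{R\to\infty}\limsup_{n\to\infty}\E\Big|\frac1R\int_0^R\phi^n_v\,dv\Big|=0 .
\]
\end{lemma}

\begin{proof}
\emph{Step 1: Conditioning.} Fix a time $t$ at which (T) and (S) apply, and fix $R$. Choose a subsequence that attains the upper limit. We may assume that along it, almost surely, the conditional law of $X^{n,t}$ converges to $Q_t$, and $\P(\zeta\le t+Rh^n_t\mid\F_t)\to0$ on $\Omega_t$.

From now on we work under a regular conditional distribution of $X$ and the observation times given $\F_t$. Then $Q=Q_t$, $X_t$ and $h^n_t$ are constants. We will bound the upper limit of the conditional expectations by a number $e(Q,R)$ that tends to zero as $R\to\infty$. Since $|\phi^n|\le2$, Fatou's lemma and dominated convergence then finish the proof. To obtain this bound we may pass to further subsequences.

Write $x_n=X^{n,t}$ and $\xi_n(v)=\eps_n^{-1}(\xi^n_{t+vh^n_t}-X_t)$, and use the rescaled grid $\eps_n^{-1}(\G_n-X_t)$. By Skorokhod's representation we may assume that $x_n\to L$ a.s., where $L\sim Q$. The remaining variables are attached through their conditional law given $x_n$.

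By a diagonal argument, we may assume that the four consecutive grid points $g^n_{-1}<g^n_0\le q<g^n_1<g^n_2$ around each rational $q$ converge, say to $g=(g_{-1},\dots,g_2)$. If $g_0<g_1$, we call $I=(g_0,g_1)$ a limit cell. Two limit cells are either disjoint or equal, and equal cells have the same $g$. Let $d(I)$ be the vector of successive differences of $g$. Let $\mathcal G$ be the countable set of all levels $g_i$ that belong to limit cells.

Fix $v\in(0,R)$. If $L$ is a drift, exclude the countably many $v$ with $L_v\in\mathcal G$. Almost surely $L$ is continuous at $v$, $L_v\notin\mathcal G$, and the following hold.
\begin{itemize}
\item[(L1)] No jump of $L$ starts or ends in $\mathcal G$.
\item[(L2)] For a dense set of $u\in(0,v)$, neither $\sup_{[u,v]}L$ nor $\inf_{[u,v]}L$ lies in $\mathcal G$.
\end{itemize}
This is obvious for a drift. Otherwise $L_u$ has a density. Then (L1) follows from the compensation formula, and (L2) holds for all rational $u$ by independence of the increments.

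\emph{Step 2: The last observation.} Let $I$ be a limit cell and put $B_u=L_{(v-u)-}$. We show that
\begin{equation}\label{lastobs}
\xi_n(v)\pn\chi(g,B)\quad\text{on }\{L_v\in I,\ L_u\notin[g_{-1},g_2]\text{ for some }u\in(0,v)\}.
\end{equation}
Let $\theta=\sup\{u<v:L_u\notin[g_0,g_1]\}$, so that $B_{T-}=L_\theta$. By (L1), the event $E_i$ says that
\begin{equation}\label{Ei}
L_{u}=g_i\ \text{ and }\ L([u,v])\subset[g_{i-1},g_{i+1}]\quad\text{for some }u\in(0,v).
\end{equation}
By (L2), $E_0$ and $E_1$ exclude each other. Also by (L2), $L([u,v])$ lies in a compact subset of $I$ for every $u\in(\theta,v)$.

We first determine the possible limit points of $\xi_n(v)$, path by path. After a change of time we may assume that $x_n\to L$ locally uniformly, at the price of replacing $v$ by some $v_n\to v$. Let $\theta_n$ be the last observation time up to $v_n$. By (P1), for large $n$, the times $\theta_n$ are positive and bounded away from zero, and $x_n(\theta_n)\in[g^n_0,g^n_1]$. Along a subsequence, $\theta_n\to\theta^*$ and one of two cases occurs for all $n$.

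In the first case $x_n(\theta_n)=g^n_i$ for a fixed $i\in\{0,1\}$. Then $L_{\theta^*}$ or $L_{\theta^*-}$ equals $g_i$, and by (L1) both do. By (P1), \eqref{Ei} holds with $u=\theta^*$. So the limit is $g_i=\chi(g,B)$.

In the second case $x_n(\theta_n)\in(g^n_0,g^n_1)$. Then (P1) gives $\theta^*\ge\theta$. By (P2) we have $x_n(\theta_n-)\notin(g^n_0,g^n_1)$, which gives $\theta^*\le\theta$. If $L$ jumps at $\theta$, then $L_{\theta-}\notin[g_0,g_1]$ by (L1), and hence $\theta_n\ge\theta$ for large $n$. With or without a jump, the limit is $L_\theta$.

This proves \eqref{lastobs} where $\chi(g,B)=L_\theta$. That equality always holds if $L$ is continuous. It holds a.s.\ if $\alpha\le1$ and $L$ is not a drift, because then $E_0$ and $E_1$ are null.

It remains to treat $1<\alpha<2$ on the event $E_i\cap\{L_\theta\ne g_i\}$. We return to the original time parameter. For rationals $0<u_1<u_2<v$, Lemma \ref{hit} gives
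\begin{multline}\label{nearhit}
\limsup_n\P\big(L\text{ hits }g_i\text{ during }(u_1,u_2),\ \xi_n(u)\ne g^n_i\text{ for all }u\in[u_1,u_2]\big)\\
\le C(\delta'/\delta)^\gamma+\P(|L_{u_2}-g_i|\le\delta)
\end{multline}
for all rational $0<\delta'<\delta$. Letting $\delta'\to0$ and then $\delta\to0$ shows that the upper limit is zero.

On the event under consideration, the time $u$ in \eqref{Ei} is smaller than $\theta$. So $L$ leaves $[g_0,g_1]$ during $[u,v]$ while staying in $[g_{i-1},g_{i+1}]$. Consequently $g_{i-1}<g_i<g_{i+1}$. By continuity of $L$ at $u$ and by (L2), there are rationals $0<u_1<u<u_2<v$ such that $L([u_1,v])$ lies in a compact subset of $(g_{i-1},g_{i+1})$. For large $n$, the path $x_n$ then stays in $(g^n_{i-1},g^n_{i+1})$ on $[u_1,v]$. Once $\xi_n$ equals $g^n_i$ in this period, it keeps that value up to time $v$. There are only countably many pairs $(u_1,u_2)$, so \eqref{nearhit} completes the proof of \eqref{lastobs}.

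If $L_v$ lies in no limit cell, then it does not lie in the closure of one either, since $L_v\notin\mathcal G$. The closed cells that contain $x_n(v)$ must then shrink to a point. Hence both terms of $\phi^n_v$ tend to $f(0)$.

\emph{Step 3: Averaging.} Let $0<r<R$. For a path $w$ on $[0,r]$ with $w_0=0$ and a point $y$ in a limit cell $I$, put
\[
\Lambda(y,w)=f\big(y-\chi(g,y+w)\big)-\bar f(Q,d(I))\qquad\text{if }\sup_{u<r}|w_u|>2K.
\]
Put $\Lambda(y,w)=0$ in all other cases. For $v\ge r$ let $\Lambda_v=\Lambda\big(L_v,(L_{(v-u)-}-L_v)_{u\le r}\big)$, and set $q_r=\P(\sup_{u<r}|L_u|\le2K)$. Note that $q_r\to0$ as $r\to\infty$. The reversed increments have the law of $-L$. Step 2 therefore yields
\begin{equation}\label{reduction}
\limsup_n\E\Big|\frac1R\int_0^R\phi^n_v\,dv\Big|\le\frac{2r}R+2q_r+\E\Big|\frac1R\int_r^R\Lambda_v\,dv\Big| .
\end{equation}

Given $(L_u)_{u\le v-r}$, the conditional mean of $\Lambda_v$ is $\psi(L_{v-r})$, where $\psi(x)=\E[\Lambda(x+L_r,-L)]$. The definition \eqref{eta} gives
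\[
\Big|\int_I\E[\Lambda(y,-L)]\,dy\Big|\le2q_r|I|
\]
for each limit cell. An interval meets at most two limit cells without containing them. Hence, for all $x$ and all $a>0$,
\[
\Big|\frac1a\int_x^{x+a}\psi(y)\,dy\Big|\le2q_r+\frac{4K+4\,\E[|L_r|\wedge a]}a ,
\]
and the last fraction tends to zero as $a\to\infty$.

Put $q'_r=2q_r+1/r$. We deduce that
\begin{equation}\label{cesaro}
\sup_x\Big|\int_0^v\E[\psi(x+L_u)]\,du\Big|\le C_r+q'_rv\qquad\text{for all }v\ge0,
\end{equation}
where $C_r$ depends only on $r$, $Q$ and $K$. For a drift this is immediate. Otherwise $\E[\psi(x+L_u)]=\int\psi(x+u^{1/\alpha}z)p(z)\,dz$, with $p$ the density of $L_1$. Approximate $p$ in $L^1$ by a probability density that is a step function. Each step produces an average of $\psi$ over an interval whose length tends to infinity with $u$. Thus $|\E[\psi(x+L_u)]|\le q'_r$ for all $u$ beyond a threshold depending only on $r$, $Q$ and $K$, which proves \eqref{cesaro}.

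Conditioning on $(L_u)_{u\le v}$ and using \eqref{cesaro} for the times after $v+r$, we obtain
\[
\E\Big(\int_r^R\Lambda_v\,dv\Big)^2=2\int_r^R\E\Big[\Lambda_v\int_v^R\Lambda_{v'}\,dv'\Big]dv\le4R\,(2r+C_r+q'_rR).
\]
So \eqref{reduction} is bounded by
\[
e(Q,R)=\inf_{0<r<R}\Big\{\frac{2r}R+2q_r+2\Big(q'_r+\frac{2r+C_r}R\Big)^{1/2}\Big\},
\]
which tends to zero as $R\to\infty$.
\end{proof}

We will repeatedly use the following observation. Suppose that measurable processes $G^n$ are uniformly bounded and that $\int_0^tG^n_s\,ds\pn0$ for all $t$. Then
\begin{equation}\label{weak}
\sup_{u\le t}\Big|\int_0^uG^n_s\vartheta_s\,ds\Big|\pn0
\end{equation}
for every measurable process $\vartheta$ with $\int_0^t|\vartheta_s|\,ds<\infty$ a.s. To see this, pass to a subsequence along which the assumption holds a.s.\ for all rational $t$, and approximate each path of $\vartheta$ in $L^1$ by step functions.

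\begin{lemma}\label{lln}
Under (T), (S) and (G), for all $t$ and all continuous $f$,
\[
\int_0^tf(Y^n_s)\,ds\pn\int_0^t\mu_s(f)\,ds .
\]
\end{lemma}

\begin{proof}
We may assume $|f|\le1$. Put $G^n_s=f(Y^n_s)-\bar f(Q_s,D_n(X_s))$, and let $a_{n,R}(s)$ be the average of $G^n$ over $[s,s+Rh^n_s]$. The map $s\mapsto\bar f(Q_s,\cdot)$ is bounded and measurable, with values in the separable Banach space $C([0,K]^3)$. So almost every $s$ is a Lebesgue point of it. Lemma \ref{block} then gives
\begin{equation}\label{blocks}
\lim_{R\to\infty}\limsup_n\int_0^t\P\big(|a_{n,R}(s)|>\delta\ \text{ or }\ Rh^n_s>\delta\big)\,ds=0\qquad\text{for all }\delta>0 .
\end{equation}

We join the blocks as in the proof of the ergodic theorem by Katznelson and Weiss (1982). Fix $\omega$. Let $N\subset[0,t]$ be the set of those $s$ for which the event in \eqref{blocks} occurs, and let $M$ be a compact subset of $[0,t]\setminus N$. Let $u^*$ be the largest $u\in[0,t+\delta]$ with
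\[
\Big|\int_0^uG^n_s\,ds\Big|\le\delta u+2\,\mathrm{Leb}([0,u]\setminus M).
\]
Suppose that $u^*<t$. If $u^*\in M$, the inequality also holds at $u^*+Rh^n_{u^*}$. If $u^*\notin M$, it holds slightly to the right of $u^*$. Both contradict maximality, so $u^*\ge t$. By inner regularity of Lebesgue measure,
\[
\Big|\int_0^tG^n_s\,ds\Big|\le\delta(t+\delta+4)+2\,\mathrm{Leb}(N).
\]
Together with \eqref{blocks}, this shows $\int_0^tG^n_s\,ds\pn0$.

Finally, approximate $\bar f(Q_s,\cdot)$ in $L^1(\P\otimes ds)$ by simple functions with values in $C([0,K]^3)$. Condition (G) and \eqref{weak} give
\[
\int_0^t\bar f(Q_s,D_n(X_s))\,ds\pn\int_0^t\pi_s\big(\bar f(Q_s,\cdot)\big)\,ds=\int_0^t\mu_s(f)\,ds .\qedhere
\]
\end{proof}

\subsection{Proof of Theorem \ref{main}}

Put $\bar Y^n_s=Y^n_{s-}-m_s$ and $M^n=\int\bar Y^n\,dX^c$, where $X^c$ is the continuous martingale part of $X$. Fix an integer $q$. The law of $Z$ given $\F$ does not depend on the enumeration of the jumps. In the next lemma we let $S_1,S_2,\dots$ denote the successive times with $|\Delta X|>1/q$, and $S_0=0$.

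\begin{lemma}\label{stable}
We have the $\F$-stable convergence
\[
\Big(M^n,\ \big(Y^n_{S_p-}1_{\{S_p<\infty\}}\big)_{p\ge1}\Big)\longrightarrow\Big(\int\varsigma\sigma\,dW',\ \big(\eta_p1_{\{S_p<\infty\}}\big)_{p\ge1}\Big)
\]
in $C(\mathbb R_+)\times[-K,K]^{\mathbb N}$.
\end{lemma}

\begin{proof}
By stopping $X^c$ we may assume that $\int_0^\infty\sigma_s^2\,ds$ is bounded; only Lemma \ref{lln} is used about $Y^n$. The sequence $M^n$ is tight because $d\langle M^n\rangle_s\le4K^2\sigma_s^2\,ds$. Fix $t$, an integer $k$, a deterministic step function $\lambda$ and continuous functions $f_1,\dots,f_k$. Define
\[
N_s=\sum_{p\le k}1_{\{S_p\le s\}},\qquad \Gamma^n_s=\sum_{p\le k}1_{(S_{p-1},S_p]}(s)\big(f_p(Y^n_{s-})-\mu_s(f_p)\big),
\]
\[
\mathcal E^n_s=\exp\Big(i\int_0^s\lambda\,dM^n+\frac12\int_0^s\lambda^2\,d\langle M^n\rangle\Big)\prod_{p\le k}\big(1+\Gamma^n_{S_p}1_{\{S_p\le s\}}\big).
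\]
The processes $\mathcal E^n$ are uniformly bounded, and $d\mathcal E^n=\mathcal E^n_-\,(i\lambda\bar Y^n\,dX^c+\Gamma^n\,dN)$.

Let $\Xi$ be bounded and $\F$-measurable. The maps $G\mapsto\E[\Xi\int_0^tG\,dX^c]$ and $G\mapsto\E[\Xi\int_0^tG\,dN]$ define finite measures, signed or complex, on the predictable $\sigma$-field. They vanish on $\P\otimes ds$-null sets, because the characteristics of $X$ are absolutely continuous. Hence they have integrable densities $\vartheta^1$ and $\vartheta^2$. (A similar step appears in Guo, 2026.) Thus
\begin{equation}\label{density}
\E[\Xi(\mathcal E^n_t-1)]=\E\int_0^t\mathcal E^n_s\big(i\lambda_s\bar Y^n_s\vartheta^1_s+\Gamma^n_s\vartheta^2_s\big)\,ds .
\end{equation}

Let $s_\delta=\delta\lfloor s/\delta\rfloor$. For a constant $C$ not depending on $n$,
\[
\E|\mathcal E^n_s-\mathcal E^n_{s_\delta}|\le C\Big(\E\int_{s_\delta}^s\sigma_u^2\,du\Big)^{1/2}+C\,\E[N_s-N_{s_\delta}],
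\]
and this tends to zero as $\delta\to0$. Replacing $\mathcal E^n_s$ by $\mathcal E^n_{s_\delta}$ in \eqref{density} therefore causes an error that is small uniformly in $n$. For fixed $\delta$, the resulting expression tends to zero by Lemma \ref{lln}, \eqref{weak} and dominated convergence. So $\E[\Xi\mathcal E^n_t]\to\E[\Xi]$.

Lemma \ref{lln} and \eqref{weak} also give $\int_0^t\lambda^2\,d\langle M^n\rangle\pn\Sigma:=\int_0^t\lambda_s^2\varsigma_s^2\sigma_s^2\,ds$. Absorbing $e^{-\Sigma/2}$ into $\Xi$, we obtain
\[
\E\Big[\Xi\,e^{i\int_0^t\lambda\,dM^n}\prod_{p\le k}\big(1+\Gamma^n_{S_p}1_{\{S_p\le t\}}\big)\Big]\to\E\big[\Xi\,e^{-\Sigma/2}\big].
\]
Replace $f_p$ by $z_pf_p$ and compare coefficients in $z_1,\dots,z_k$. This shows that the limit is zero when the product is replaced by $\prod_{p\in P}\Gamma^n_{S_p}1_{\{S_p\le t\}}$ with $P\ne\emptyset$.

Now write $f_p(Y^n_{S_p-})=\Gamma^n_{S_p}+\mu_{S_p}(f_p)$, expand, and absorb the factors that do not depend on $n$ into $\Xi$. This gives
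\[
\E\Big[\Xi\,e^{i\int_0^t\lambda\,dM^n}\prod_{p\le k,\,S_p\le t}f_p(Y^n_{S_p-})\Big]\to\E\Big[\Xi\,e^{-\Sigma/2}\prod_{p\le k,\,S_p\le t}\mu_{S_p}(f_p)\Big].
\]
Since $t$ and $k$ are arbitrary, this identifies the limit.
\end{proof}

To finish the proof of the theorem, write
\[
X=X_0+\int b^q_s\,ds+X^c+J^q+\tilde J^q .
\]
Here $J^q$ is the sum of the jumps with $|\Delta X|>1/q$, and $\tilde J^q$ is the compensated sum of the others. By \eqref{ito},
\[
Z^n=2\int m\,dX+2\int\bar Y^n\,dX+O(\eps_n).
\]
The term $\int\bar Y^n_sb^q_s\,ds$ tends to zero locally uniformly in probability, by Lemma \ref{lln} and \eqref{weak}.

The process $2\int m\,dX+2M^n+2\int\bar Y^n\,dJ^q$ is a measurable function of $\omega$ and of the variables in Lemma \ref{stable}. For fixed $\omega$ it is continuous in these variables, even for the locally uniform topology. Such maps preserve stable convergence (H\"ausler and Luschgy, 2015, Chapter 3). The process therefore converges stably to $Z^{(q)}$, defined as $Z$ but with the series restricted to $|\Delta X|>1/q$.

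The predictable bracket of $\int\bar Y^n\,d\tilde J^q$ at time $t$ is at most $4K^2\int_0^t\int_{|y|\le1/q}y^2F_s(dy)\,ds$. By Lenglart's inequality, this stochastic integral tends to zero as $q\to\infty$, locally uniformly in probability and uniformly in $n$. By Doob's inequality given $\F$, also $Z^{(q)}\to Z$ locally uniformly in probability. Theorem \ref{main} follows. \qed

\subsection{Proofs of the remaining results}

\begin{proof}[Proof of Proposition \ref{suffT}]
We use Theorem VIII.2.17 of Jacod and Shiryaev (2003), conditionally on $\F_t$ as in their Section VIII.5a. It says that semimartingales starting at zero converge in law to a L\'evy process if three quantities converge in probability to those of the limit: the first characteristic, locally uniformly; the modified second characteristic, at each time; and the third characteristic, at each time and tested against bounded continuous functions vanishing near zero.

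Write $\eps=\eps_n$ and $h=h^n_t$. At the time $v$ corresponding to $s=t+vh$, the process $X^{n,t}$ has drift $hb_s(\eps)/\eps$, diffusion coefficient $h\sigma_s^2/\eps^2$ and L\'evy tails $h\bar F^\pm_s(\eps z)$.

In case (a) take $h=\eps^2$ and $k_s(\delta)=\delta|b_s|+\int(y^2\wedge\delta)F_s(dy)$. Both $\eps|b_s(\eps)|$ and $\int(y^2\wedge\eps^2)F_s(dy)$ are at most $k_s(\eps)$ for $\eps\le1$. By Lebesgue's differentiation theorem, for a.e.\ $(\omega,t)$ and all rational $\delta>0$,
\[
\limsup_n\frac1h\int_t^{t+vh}k_s(\eps)\,ds\le v\,k_t(\delta),\qquad\frac1h\int_t^{t+vh}\sigma_s^2\,ds\to v\sigma_t^2 .
\]
Since $k_t(\delta)\to0$ as $\delta\to0$, the limiting triplet is $(0,\sigma_t^2,0)$.

In case (b) take $h=\eps$ and $k_s(\delta)=\int(|y|\wedge\delta)F_s(dy)$. Both $|b_s(\eps)-b'_s|$ and $\eps^{-1}\int(y^2\wedge\eps^2)F_s(dy)$ are at most $k_s(\eps)$. For each $\omega$, all but countably many of the times in question are interior to an interval on which $k_s(1)$ is integrable. The same argument gives the triplet $(b'_t,0,0)$.

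In case (c) take $h=\eps^{\alpha_t}$. Then $\eps^{\alpha_t-\alpha_s}\to1$ uniformly in $s\in(t,t+vh]$. Uniformly in these $s$, the drift tends to $\beta_t$ and the tails tend to $a^\pm_tz^{-\alpha_t}$. The modified second characteristic has density $\int_0^12z\,h\bar F_s(\eps z)\,dz$, which converges by domination. The limit $L$ is the same for every sequence $\eps\to0$. Replacing $\eps$ by $\lambda\eps$ shows that it is strictly stable of index $\alpha_t$.

If moreover $\alpha_t>1$, the first limit in (S) and the relation $x\bar F_s(x)\to\infty$ are immediate. Also $|b_s|\le|b_s(x_1)|+\bar F_s(x_1)$, which is bounded on a right neighbourhood of $t$ for a small fixed $x_1$. So (S) holds.

For a L\'evy process, convergence at time one implies convergence of the processes, which is (T). If $1<\alpha<2$, the classical criterion for infinitely divisible laws gives $h(\eps)\bar F^\pm(\eps z)\to a^\pm z^{-\alpha}$ and $h(\eps)\sigma^2/\eps^2\to0$. The first relation yields both limits in (S). Since $\eps^2\bar F(\eps)\to0$, the second forces $\sigma=0$.
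\end{proof}

\begin{proof}[Proof of Proposition \ref{suffG}]
The functions $\psi_n(x)=\varphi(D_n(x))-\pi(x,\varphi)$ are uniformly bounded. By \eqref{young}, $\int\psi_n(x)p(x)\,dx\to0$ for every integrable $p$.

If $\sigma>0$ a.e., the occupation formula for semimartingale local times shows that $A\mapsto\int_0^t1_A(X_s)\sigma_s^2\,ds$ is a.s.\ absolutely continuous. Hence so is $A\mapsto\int_0^t1_A(X_s)\,ds$, and $\int_0^t\psi_n(X_s)\,ds\to0$ a.s.

In the other case $\E[\psi_n(X_u)\mid\F_s]\to0$ a.s.\ for $s<u$, and therefore
\[
\E\Big(\int_0^t\psi_n(X_s)\,ds\Big)^2=2\int_0^t\!\!\int_s^t\E\big[\psi_n(X_s)\,\E[\psi_n(X_u)\mid\F_s]\big]\,du\,ds\to0 .\qedhere
\]
\end{proof}

\begin{proof}[Proof of Corollary \ref{explicit}]
(i) By compactness of $[0,K]^3$, every subsequence has a further subsequence along which \eqref{young} holds, with middle marginal $\pi^0$. Propositions \ref{suffT} and \ref{suffG} show that Theorem \ref{main} applies along it, with a Brownian tangent process.

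Given $U$, the path $d_0U-L$ leaves $[0,d_0]$ at $0$ with probability $1-U$, and at $d_0$ otherwise. Then $\eta(d,L)/d_0$ equals $U$ or $U-1$, respectively. It thus has density $(1-|y|)_+$, mean $0$ and variance $1/6$. The resulting limit is the stated one, whatever the subsequence.

(ii) By scaling let $c=1$. For a drift, $\eta$ is uniform on $(0,1)$ or on $(-1,0)$, and the formula holds. Otherwise $E_0$ and $E_1$ are null. Hence $\eta=L_{T-}$, where $T$ is the exit time of $U'+L$ from $[0,1]$ and $U'=1-U$. The exit occurs by a jump.

By the compensation formula and Hunt's switching identity (Bertoin, 1996, Theorem II.5), the density of $U'+L_{T-}$ at $y$ is the product of two factors: the mean exit time of $y-L$ from $[0,1]$, and the rate at which $L$ jumps from $y$ out of $[0,1]$. Put $\hat\rho=1-\rho$. Up to constants, these factors are
\[
y^{\alpha\rho}(1-y)^{\alpha\hat\rho}\qquad\text{and}\qquad\sin(\pi\alpha\rho)(1-y)^{-\alpha}+\sin(\pi\alpha\hat\rho)\,y^{-\alpha};
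\]
see Profeta and Simon (2016), formula (1.4), Remark 5(a) and Section 5.2.1. Since $\Gamma(1+a)\Gamma(1-a)\sin(\pi a)=\pi a$, the law of $U'+L_{T-}$ is the mixture
\[
\rho\,\mathrm{Beta}(1+\alpha\rho,\,1-\alpha\rho)+\hat\rho\,\mathrm{Beta}(1-\alpha\hat\rho,\,1+\alpha\hat\rho).
\]
Its mean is $\frac12+\alpha(\rho-\frac12)$. Subtracting $\E[U']=\frac12$ gives the claim.
\end{proof}

\begin{proof}[Proof of Theorem \ref{converse}]
Suppose that $\Phi$ is regularly varying with index $\alpha\in(0,1]$, and put $h(\eps)=1/\Phi(1/\eps)$. Then $h(\eps)\Phi(q/\eps)\to q^\alpha$. So (T) holds along every sequence, with a stable subordinator or a drift as tangent process, and (S) is void. By Theorem \ref{main} and Corollary \ref{explicit}(ii), $Z^\eps_1$ converges to a limit with conditional mean $\alpha J_1$. This limit is not a.s.\ zero.

Conversely, suppose that $Z^\eps_1$ converges in law. It suffices to show that $\Phi$ is regularly varying with an index $a\in[0,1]$, and that the limit is zero if $a=0$. We adapt the proof of the Dynkin--Lamperti theorem (Bertoin, 1996, Section III.3).

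If $J$ has a positive drift, then $\Phi$ has index $1$. If $J$ is a compound Poisson process, then $\Phi$ has index $0$ and a.s.\ $Z^\eps_1=0$ for small $\eps$. Assume from now on that $J$ has no drift and infinite activity. Its closed range is Lebesgue null, so a.s.\ neither $X$ nor $X_-$ meets $\eps\mathbb Z$. The observation times are then exactly the times at which $X$ changes its cell, and $0\le Y^\eps\le1$.

By \eqref{ito} we have $-\eps\le Z^\eps_1\le2J_1$. Hence the limit is non-negative, and $\E[Z^\eps_1]$ converges to its mean, which we write as $a\,\E[J_1]$. In particular the limit is zero if $a=0$. Moreover,
\[
\E[Z^\eps_1]=2\,\E[J_1]\int_0^1\E[Y^\eps_s]\,ds+O(\eps).
\]

Let $T_y=\inf\{u:J_u>y\}$ and $M(x)=\int_0^x\E[J_{T_y-}]\,dy$, so that $M(x)\le x^2/2$. Fix $s>0$. Since $X_0$ has a density, the position of $X_s$ within its cell, given $J$, is uniform up to a deterministic error in total variation that tends to zero. Also $\P(J_s\le\eps)\to0$. Reversing $J$ at time $s$ therefore gives
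\[
\E[Y^\eps_s]=\eps^{-2}M(\eps)+o(1).
\]
Thus $M(\eps)/\eps^2\to a/2$, and $a\le1$.

By the compensation formula,
\[
\int_0^\infty qe^{-qy}\,\E[J_{T_y-}]\,dy=\E\sum_uJ_{u-}e^{-qJ_{u-}}\big(1-e^{-q\Delta J_u}\big)=\Phi(q)\int_0^\infty\E\big[J_ue^{-qJ_u}\big]du=\frac{\Phi'(q)}{\Phi(q)} .
\]
Integration by parts and dominated convergence now yield
\[
\frac{q\,\Phi'(q)}{\Phi(q)}=q^3\int_0^\infty e^{-qy}M(y)\,dy\to a\qquad\text{as }q\to\infty .
\]
Hence $\Phi$ is regularly varying with index $a$.
\end{proof}

\section*{References}
\begin{list}{}{\leftmargin=1.5em \itemindent=-1.5em \itemsep=0pt}
\item Bertoin, J. (1996). \emph{L\'evy Processes}. Cambridge University Press.
\item Bibinger, M. and M. Vetter (2015). Estimating the quadratic covariation of an asynchronously observed semimartingale with jumps. \emph{Ann. Inst. Statist. Math.} 67, 707--743.
\item Brod\'en, M. and M. Wiktorsson (2010). Hedging errors induced by discrete trading under an adaptive trading strategy. arXiv:1004.4526.
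\item Fukasawa, M. (2010). Realized volatility with stochastic sampling. \emph{Stochastic Process. Appl.} 120, 829--852.
\item Fukasawa, M. and M. Rosenbaum (2012). Central limit theorems for realized volatility under hitting times of an irregular grid. \emph{Stochastic Process. Appl.} 122, 3901--3920.
\item Guo, Y. (2026). A fixed-time stable limit theorem for non-normalized functionals on irregular time grids. arXiv:2610.09570.
\item H\"ausler, E. and H. Luschgy (2015). \emph{Stable Convergence and Stable Limit Theorems}. Springer.
\item Hayashi, T., J. Jacod and N. Yoshida (2011). Irregular sampling and central limit theorems for power variations: the continuous case. \emph{Ann. Inst. Henri Poincar\'e Probab. Stat.} 47, 1197--1218.
\item Jacod, J. (2008). Asymptotic properties of realized power variations and related functionals of semimartingales. \emph{Stochastic Process. Appl.} 118, 517--559.
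\item Jacod, J. and P. Protter (1998). Asymptotic error distributions for the Euler method for stochastic differential equations. \emph{Ann. Probab.} 26, 267--307.
\item Jacod, J. and A. N. Shiryaev (2003). \emph{Limit Theorems for Stochastic Processes}, 2nd ed. Springer.
\item Katznelson, Y. and B. Weiss (1982). A simple proof of some ergodic theorems. \emph{Israel J. Math.} 42, 291--296.
\item Li, Y., P. A. Mykland, E. Renault, L. Zhang and X. Zheng (2014). Realized volatility when sampling times are possibly endogenous. \emph{Econometric Theory} 30, 580--605.
\item Profeta, C. and T. Simon (2016). On the harmonic measure of stable processes. In \emph{S\'eminaire de Probabilit\'es XLVIII}. Springer. Numbering as in arXiv:1501.03926.
\item Rootz\'en, H. (1980). Limit distributions for the error in approximations of stochastic integrals. \emph{Ann. Probab.} 8, 241--251.
\item Rosenbaum, M. and P. Tankov (2011). Asymptotic results for time-changed L\'evy processes sampled at hitting times. \emph{Stochastic Process. Appl.} 121, 1607--1632.
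\item Rosenbaum, M. and P. Tankov (2014). Asymptotically optimal discretization of hedging strategies with jumps. \emph{Ann. Appl. Probab.} 24, 1002--1048.
\item Sato, K. (1999). \emph{L\'evy Processes and Infinitely Divisible Distributions}. Cambridge University Press.
\item Tsukada, H. (2019). Tanaka formula for strictly stable processes. \emph{Probab. Math. Statist.} 39, 39--60.
\item Vetter, M. and T. Zwingmann (2017). A note on central limit theorems for quadratic variation in case of endogenous observation times. \emph{Electron. J. Stat.} 11, 963--980. Numbering as in arXiv:1605.07056.
\end{list}

\end{document}
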